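\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Goodness-of-fit on flat and curved spaces with a growing number of nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ebner, Henze and Yukich proved a central limit theorem for goodness-of-fit statistics built from the $J$ nearest neighbors of each of $n$ observations, with $J$ fixed, and asked what happens when $J$ grows. We keep their sampling model, an almost everywhere continuous density bounded above and away from zero on a compact $C^1$ manifold, and take a bounded null density that puts positive mass there. We prove asymptotic normality for every $J=o(n)$, with Kolmogorov error $O(\sqrt{J/n})$, and find the exact variance asymptotics as $J\to\infty$. This includes the null hypothesis, where the first-order variance vanishes. On the sphere, normality fails if $J/n$ tends to a small positive constant. We also obtain the local power of the uniformity test on homogeneous manifolds and, for smooth families on closed manifolds and restricted growth of $J$, the null limit with estimated parameters.
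\end{abstract}

\section{Introduction and summary}

Tests of fit based on nearest neighbor distances go back to Bickel and Breiman \cite{BB}. Ebner, Henze and Yukich \cite{EHY} carried them over to manifolds and let the first $J$ neighbors of each observation enter the statistic. In many of their simulations the power rises markedly with $J$. Their theory keeps $J$ fixed, however, and they left the case $J=J(n)\to\infty$ as an open problem. This paper treats every sequence $J=o(n)$.

We use the setting of \cite{EHY}. Let $\M$ be an $m$-dimensional $C^1$ manifold embedded in $\R^d$, with volume element $\dd x$, and let $\p(\M)$ be the set of bounded probability densities on $\M$. A density $f\in\p(\M)$ belongs to $\p_c(\M)$ if its support $K$ is a compact $m$-dimensional $C^1$ submanifold, with or without boundary, and $\inf_K f>0$. Let $X_1,X_2,\ldots$ be independent with density $f\in\p_c(\M)$ and law $P$, and put $\X_n:=\{X_1,\ldots,X_n\}$. Write $X_i^{(k)}$ for the $k$th nearest neighbor of $X_i$ in $\X_n\setminus\{X_i\}$ in the Euclidean norm, and $v_m$ for the volume of the unit ball in $\R^m$. For $f_0\in\p(\M)$ and $\alpha>0$, the statistic of \cite{EHY} for the hypothesis $H_0:f=f_0$, and our normalization of it, are
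\begin{equation}\label{stat}
T_{n,J}^{(\alpha)}:=\sum_{i=1}^n\sum_{k=1}^J\big(nv_m|X_i-X_i^{(k)}|^mf_0(X_i)\big)^\alpha,
\qquad S_{n,J}:=J^{-1-\alpha}\,T_{n,J}^{(\alpha)}.
\end{equation}

For fixed $J$, a law of large numbers and a central limit theorem for \eqref{stat} are deduced in \cite{EHY} from the stabilization theory of \cite{PY}; see \cite{BPY} for $m=d$. Rates of order $n^{-1/2}$ for stabilizing functionals are given in \cite{LSY}. For growing numbers of neighbors, the closest results concern estimators of entropies and divergences of smooth densities on $\R^d$ (see \cite{BSY}, \cite{BS} and \cite{SBP}). They allow unbounded supports, which we do not, but they restrict the growth of the number of neighbors and need a nondegenerate first-order variance. The latter condition fails under $H_0$. Berrett and Samworth \cite{BS} explicitly exclude the corresponding case of equal densities from their central limit theorem, and note that the limit there may be non-normal. Growing orders have also been studied for univariate spacings (\cite{Ha}, \cite{JZT}, \cite{Mi}) and for two-sample edge counts \cite{Ka}. The uniformity tests of \cite{ENS} use neighborhoods of deterministic radius, which makes them $U$-statistics.

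Section \ref{secmain} gives the law of large numbers, the variance asymptotics and a Berry--Esseen bound for all $J=o(n)$, with no smoothness assumption beyond that of \cite{EHY}. The key observation is that the sum over $k$ in \eqref{stat} telescopes when points are inserted. Second-order differences of $S_{n,J}$ then involve only the gap between the $(J-1)$th and the $J$th neighbor, and they are of size $1/J$. Section \ref{sectest} derives null limits with an explicit variance, treats local alternatives and estimated parameters, and shows that the condition $J=o(n)$ cannot be relaxed in general. Section \ref{secconc} lists some open problems.

\section{Main results}\label{secmain}

Throughout, $\alpha>0$ and $f_0\in\p(\M)$. We begin with the law of large numbers.

\begin{theo}\label{LLN}
Let $f\in\p_c(\M)$. If $J\to\infty$ and $J/n\to0$, then
\[
\frac{S_{n,J}}{n}\to\frac1{1+\alpha}\int_Kf_0(x)^\alpha f(x)^{1-\alpha}\,\dd x
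\]
in $L^2$ and almost surely.
\end{theo}

\noindent{\em Remark.} The integral is the one found in \cite{EHY} for fixed $J$, and it equals $1$ under $H_0$. If $f\ne f_0$, Jensen's inequality shows that it is smaller than $1$ for $\alpha<1$, and larger than $1$ for $\alpha>1$ provided that $\int_Kf_0=1$.

\medskip
The variance asymptotics need more notation. Put $w:=f_0^\alpha$ and $\lambda:=wf^{-\alpha}$ on $K$. For $x,y\in K$ let
\begin{gather*}
\tau:=J/n,\qquad t(x,y):=v_m|x-y|^m/\tau,\qquad F_x(t):=\tau^{-1}P\{z:t(x,z)\le t\},\\
Q_x(u):=\inf\{t\ge0:F_x(t)\ge u\},\qquad q(x):=Q_x(1),\qquad H(x,y):=\big(q(x)^\alpha-t(x,y)^\alpha\big)_+ .
\end{gather*}
Thus $q(x)$ is the rescaled volume of the ball around $x$ that has probability $\tau$. The linear part of $S_{n,J}$ is described by
\[
\psi_\tau(y):=w(y)\int_0^1Q_y(u)^\alpha\,\dd u-\frac1\tau\int w(x)H(x,y)\,P(\dd x).
\]
For the quadratic part, let $\gamma_m(t)$ be the volume of the intersection of two balls of unit volume in $\R^m$ whose centers are $(t/v_m)^{1/m}$ apart, and set
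\begin{equation}\label{sigma}
\kappa(t):=\alpha\gamma_m(t)-2(1-t^\alpha)_+,\qquad \sigma_{m,\alpha}^2:=\frac12\int_0^\infty\kappa(t)^2\,\dd t .
\end{equation}
Since $\kappa$ is positive on $[1,2^m)$ and vanishes beyond, $0<\sigma_{m,\alpha}^2<\infty$. Let $\Phi$ be the standard normal distribution function.

\begin{theo}\label{CLT}
Let $f\in\p_c(\M)$ be a.e.\ continuous, and suppose that $\int_Kf_0>0$.

\smallskip\noindent{\rm (a)} If $J\to\infty$ and $J/n\to0$, then
\begin{equation}\label{var}
\Var S_{n,J}\sim n\Var\psi_\tau(X_1)+\frac nJ\,\sigma_{m,\alpha}^2\int_Kf_0(x)^{2\alpha}f(x)^{1-2\alpha}\,\dd x,
\end{equation}
and $\Var\psi_\tau(X_1)\to\big(\frac{1-\alpha}{1+\alpha}\big)^2\Var\lambda(X_1)$.

\smallskip\noindent{\rm (b)} There are $\tau_1,C_1,C_2\in(0,\infty)$, depending only on $K,f,f_0$ and $\alpha$, such that for all $n$ and all $1\le J\le\tau_1n$,
\begin{equation}\label{BE}
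\sup_{z\in\R}\left|\PP\left(\frac{T_{n,J}^{(\alpha)}-\E T_{n,J}^{(\alpha)}}{\sqrt{\Var T_{n,J}^{(\alpha)}}}\le z\right)-\Phi(z)\right|
\le\frac{C_1}{\sqrt{\Var S_{n,J}}}\le C_2\sqrt{\frac Jn}.
\end{equation}
In particular, $T_{n,J}^{(\alpha)}$ is asymptotically normal for every sequence $J=o(n)$.
\end{theo}

\noindent{\em Remarks.} (i) The hypotheses on $f$ and $f_0$ are those of the central limit theorem in \cite{EHY}. The added condition $\int_Kf_0>0$ only excludes the case $T_{n,J}^{(\alpha)}=0$ a.s.

(ii) If $\alpha\neq1$ and $f_0/f$ is not a.e.\ constant on $K$, the first term of \eqref{var} dominates. The error in \eqref{BE} is then $O(n^{-1/2})$ for every sequence $J=o(n)$.

(iii) Under $H_0$ we have $\lambda=1$, so $\Var S_{n,J}=o(n)$ in (a). Formula \eqref{var} holds whichever of its two terms is larger. Boundary effects, curvature and roughness of $f_0$ enter only through $\psi_\tau$.

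(iv) For $m=1$ we have $\gamma_1(t)=(1-t/2)_+$, and hence
\[
\sigma_{1,\alpha}^2=\frac{\alpha^2}2\Big(\frac23-\frac4{\alpha+1}+\frac1{\alpha+2}+\frac8{(\alpha+1)(2\alpha+1)}\Big).
\]
For instance, $\sigma_{1,1/2}^2=2/15$ and $\sigma_{1,2}^2=7/30$.

\medskip
The proofs rest on four lemmas, in which $w$ may be any bounded measurable function. Fix $a>0$ with $a\le f\le1/a$ and $|w|\le1/a$ on $K$. The positive constants $c,C$ may change from line to line. They depend only on $K,a,\alpha$ and, where an $L^p$ norm $\|\cdot\|_p$ occurs, on $p\in[1,\infty)$. The symbols $O_{L^p}$ and $o_{L^p}$ refer to this norm.

\begin{lemm}\label{geom}
There is $u_0\in(0,1)$, depending only on $K$ and $a$, with the following properties.

\noindent{\rm (i)} For all $x\in K$, $t\ge0$ and $0\le u\le1/\tau$, we have $F_x(t)\le Ct$ and $cu\le Q_x(u)\le Cu$.

\noindent{\rm (ii)} On $[0,u_0/\tau]$, the difference quotients of $Q_x$ lie in $[c,C]$, and $F_x(Q_x(u))=u$.

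\noindent{\rm (iii)} Let $f$ be continuous at $y\in K\setminus\partial K$, and let $L<\infty$. As $\tau\to0$, the difference quotients of $Q_x$ on $[0,L]$ tend to $1/f(y)$, uniformly over this interval and over $t(x,y)\le L$.
\end{lemm}

\noindent{\em Proof.} Given $\eps>0$, each point of $K$ has a neighborhood parametrized by a $C^1$ map $\Psi$, defined on a ball or half-ball of $\R^m$, whose derivative stays within $\eps$ of a fixed linear isometry. Its Jacobian is $1+O(\eps)$. Along any ray from $\Psi^{-1}(x)$, the distance of the image point from $x$ grows at speed $1+O(\eps)$. At least half of these rays do not leave through the flat face of the half-ball. Polar coordinates and compactness therefore give $r_0>0$ such that
\[
\frac13\le\frac{\operatorname{vol}\{z\in K:r'<|z-x|\le r\}}{v_m(r^m-r'^m)}\le2,\qquad x\in K,\quad 0\le r'<r\le r_0.
\]
They also show that this ratio tends to $1$ if $r\to0$ and $x\to y\notin\partial K$. This proves (ii) and (iii). Part (i) follows from (ii), since $F_x\le1/\tau$ and $Q_x\le C/\tau$. \qed

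From now on let $1\le J\le\tau_0n$, where $\tau_0:=u_0/8$. By (i),
\begin{equation}\label{expint}
\int e^{-bt(x,y)}P(\dd x)\le C\tau/b,\qquad b>0,\ y\in K.
\end{equation}

\begin{lemm}\label{sum}
Let $\xi_i$ be at most $n$ independent random elements. Let $\omega_i\in(0,4]$ and $B_i\ge0$ be functions of $\xi_i$, with $\E\omega_i\le C\tau$. If the random variables $Y_i$ satisfy $\E[|Y_i|^{2p}\mid\xi_i]\le(B_i\omega_i)^{2p}$, then
\[
\E\Big|\sum_iY_i\Big|^p\le CJ^{p-1}\sum_i\E[B_i^p\omega_i].
\]
In particular, $\|\sum_iY_i\|_p\le CJB$ if all $B_i$ equal a constant $B$.
\end{lemm}

\noindent{\em Proof.} Put $\Omega:=\sum_i\omega_i$. Independence gives $\E[e^{\Omega/J}\mid\xi_i]\le e^4(1+C\tau/J)^n\le C$, so that $\E[\Omega^{2p-2}\mid\xi_i]\le CJ^{2p-2}$. By H\"older's inequality, $|\sum_iY_i|^p\le\Omega^{p-1}\sum_i|Y_i|^p\omega_i^{1-p}$. Now apply the Cauchy--Schwarz inequality to the $i$th term, conditionally on $\xi_i$. \qed

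For a finite configuration $\X$, let $t_k(x)$ be the $k$th smallest of the values $t(x,z)$, $z\in\X\setminus\{x\}$, with $t_0:=0$. Let $N(x,t)$ be the number of these values in $[0,t]$. Keeping $J$ and $\tau$ fixed whatever the size of $\X$, define
\[
\zeta(x):=\frac1J\sum_{k=1}^Jt_k(x)^\alpha=\int_0^\infty\Big(1-\frac{N(x,t)}J\Big)_+\dd(t^\alpha),
\qquad S(\X):=\sum_{x\in\X}w(x)\zeta(x).
\]
Then $S_{n,J}=S(\X_n)$, which we abbreviate to $S$. Up to scaling, $\zeta$ is a power of the empirical distance to a measure of \cite{CCM}.

Let $D_yS(\X):=S(\X\cup\{y\})-S(\X)$ and $D^2_{y,z}:=D_zD_y$. If $t(x,y)<t_J(x)$, inserting $y$ replaces the summand $t_J(x)^\alpha$ of $\zeta(x)$ by $t(x,y)^\alpha$. Otherwise it leaves $\zeta(x)$ unchanged. Inserting $z$ turns $t_J(x)$ into $\min\{t_J(x),\max\{t_{J-1}(x),t(x,z)\}\}$. Hence, with all quantities on the right computed from $\X$,
\begin{align}
D_yS(\X)&=w(y)\zeta(y)-\frac1J\sum_{x\in\X}w(x)\big(t_J(x)^\alpha-t(x,y)^\alpha\big)_+,\label{D1}\\
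J\,D^2_{y,z}S(\X)&=-w(y)\big(t_J(y)^\alpha-t(y,z)^\alpha\big)_+-w(z)\big(t_J(z)^\alpha-t(y,z)^\alpha\big)_+\notag\\
&\qquad+\sum_{x\in\X}w(x)\big(t_J(x)^\alpha-\max\{t_{J-1}(x),t(x,y),t(x,z)\}^\alpha\big)_+.\label{D2}
\end{align}

\begin{lemm}\label{diff}
For $y,z\in K$ and $n'\in\{n-2,n-1\}$, we have $|\psi_\tau(y)|\le C$ and
\[
\|D_yS(\X_{n'})-\psi_\tau(y)\|_p\le CJ^{-1/2},\qquad
\|D^2_{y,z}S(\X_{n'})\|_p\le CJ^{-1}e^{-ct(y,z)}.
\]
\end{lemm}

\noindent{\em Proof.} The bound on $\psi_\tau$ follows from Lemma \ref{geom}(i). Next, fix $x\in K$ and take a sample of size between $n-3$ and $n$. We may write $t(x,X_j)=Q_x(U_j/\tau)$ with independent uniform variables $U_j$. Then $t_k(x)=Q_x(G_k)$, where $G_k:=U_{(k)}/\tau$ and $G_0:=0$. The Chernoff bound for the binomial law and the moments of beta laws give
\[
\PP(G_J>u)\le e^{-Ju/16}\ \ (u\ge4),\qquad\|G_J-1\|_p\le CJ^{-1/2},\qquad\|1-G_{J-1}/G_J\|_p\le C/J.
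\]
For the last bound, note that $1-G_{J-1}/G_J$ is Beta$(1,J-1)$ when $J\geq2$.

We have $s^\alpha-r^\alpha\le\max(1,\alpha)s^\alpha(1-r/s)$ for $0\le r\le s$. On the event $G_J\le u_0/\tau$, Lemma \ref{geom} thus yields
\[
|t_J(x)^\alpha-q(x)^\alpha|\le C(1+G_J^\alpha)|G_J-1|,\qquad t_J(x)^\alpha-t_{J-1}(x)^\alpha\le CG_J^\alpha(1-G_{J-1}/G_J).
\]
The complementary event has probability at most $e^{-cn}$, and $t_J(x)\le CG_J$ always holds. Consequently there is a constant $L_0\ge\sup q$ such that
\begin{equation}\label{one}
\begin{gathered}
\|t_J(x)^\alpha-q(x)^\alpha\|_p\le CJ^{-1/2},\qquad\|t_J(x)^\alpha-t_{J-1}(x)^\alpha\|_p\le C/J,\\
\PP(t_J(x)>t)\le e^{-cJt}\quad(t\ge L_0).
\end{gathered}
\end{equation}

In $\zeta(y)=\int_0^{t_J(y)}(1-N(y,t)/J)\,\dd(t^\alpha)$, replace the upper limit by $q(y)$. As $N(y,\cdot)$ is monotone, the error is at most $|t_J(y)^\alpha-q(y)^\alpha|\,|1-N(y,q(y))/J|$. Since $N(y,q(y))$ is binomial with parameters $n'$ and $\tau$, we get
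\begin{equation}\label{zeta}
\zeta(y)=q(y)^\alpha-\frac1J\sum_jH(y,X_j)+O_{L^p}(1/J).
\end{equation}
Note that $q(y)^\alpha-\tau^{-1}\int H(y,z)P(\dd z)=\int_0^1Q_y(u)^\alpha\,\dd u$. Put
\begin{align*}
\Xi_j&:=w(y)H(y,X_j)+w(X_j)H(X_j,y),\\
R_i&:=\big(t_J(X_i)^\alpha-t(X_i,y)^\alpha\big)_+-H(X_i,y).
\end{align*}
Then \eqref{D1} and \eqref{zeta} give
\begin{equation}\label{dec}
D_yS(\X_{n'})-\psi_\tau(y)=-\frac1J\sum_j(\Xi_j-\E\Xi_j)-\frac1J\sum_iw(X_i)R_i+O_{L^p}(1/J).
\end{equation}
The $\Xi_j$ are independent, bounded by $C$, and nonzero with probability at most $C\tau$. By Rosenthal's inequality, the first term on the right is $O_{L^p}(J^{-1/2})$. Further, $|R_i|\le|t_J(X_i)^\alpha-q(X_i)^\alpha|$, and $R_i=0$ unless $\max\{t_J(X_i),q(X_i)\}>t(X_i,y)$. By \eqref{one}, the $L^{2p}$ norm of $R_i$ given $X_i$ is therefore at most $CJ^{-1/2}e^{-ct(X_i,y)}$. Lemma \ref{sum} and \eqref{expint} show that the second term is $O_{L^p}(J^{-1/2})$ as well.

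By \eqref{one}, the first two terms in \eqref{D2} have $L^p$ norm at most $Ce^{-ct(y,z)}$. The summand of $x$ in the third term is bounded in absolute value by $C(t_J(x)^\alpha-t_{J-1}(x)^\alpha)$, and it vanishes unless
\[
t_J(x)>\max\{t(x,y),t(x,z)\}\ge\tfrac12t(x,y)+2^{-m-1}t(y,z).
\]
Given $X_i=x$, its $L^{2p}$ norm is thus at most $CJ^{-1}e^{-ct(y,z)}e^{-ct(x,y)}$. Lemma \ref{sum} completes the proof. \qed

The next lemma identifies the fluctuation of $D_yS$. Define
\[
\ell(y,z):=\lambda(y)\,\kappa\big(f(y)t(y,z)\big).
\]
For any kernel $\ell$, write $\ell^c(y,z):=\ell(y,z)-\int\ell(y,\cdot)\,\dd P$, and let $\bar\ell$ be the kernel obtained by centering in both variables.

\begin{lemm}\label{lin}
Let $f$ be a.e.\ continuous, and let $J\to\infty$ and $\tau\to0$. Then
\[
\rho(y):=D_yS(\X_{n-1})-\psi_\tau(y)-\frac1J\sum_{j=1}^{n-1}\ell^c(y,X_j)
\]
satisfies $\E\rho(X_n)^2=o(1/J)$. This remains true if the sampling density and the weight depend on $n$ and converge uniformly on $K$ to $f$ and $w$, with $\ell$ formed from the limits.
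\end{lemm}

\noindent{\em Proof.} The argument is the same in both cases. Call $y$ {\em regular} if $y\notin\partial K$, $f$ is continuous at $y$, and $y$ is a Lebesgue point of $w$. Almost every $y$ is regular. By Lemma \ref{diff} and Rosenthal's inequality, $\|\rho(y)\|_4\le CJ^{-1/2}$ for all $y$. By interpolation and dominated convergence, it suffices to prove $\rho(y)=o_{L^1}(J^{-1/2})$ for a fixed regular $y$.

Put $c_y:=\alpha f(y)^{-\alpha}$ and $K_y:=\{x\in K:t(x,y)\le L_0\}$. Lemma \ref{geom} shows that $q\to1/f(y)$ uniformly on $K_y$, and that
\begin{gather}
Q_x(u)^\alpha-q(x)^\alpha=(c_y+o(1))(u-1)\quad\text{as }n\to\infty,\ u\to1,\text{ uniformly in }x\in K_y,\label{R1}\\
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\tau^{-1}P\{x\in K_y:|t(x,y)-q(x)|\le\eta\}=0.\label{R2}
\end{gather}
Steps 1 and 2 below use \eqref{R1}, \eqref{R2} and $J\to\infty$, but make no other use of $\tau\to0$.

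{\em Step 1.} We derive a Bahadur representation by the standard monotonicity argument (cf.\ \cite{Gh}). Let $M(u):=\#\{j\le n-2:U_j\le\tau u\}$. For fixed $s\in\R$, the variable $J^{-1/2}(M(1+sJ^{-1/2})-M(1))$ has mean $s(n-2)/n$ and variance at most $|s|J^{-1/2}$. Being monotone in $s$, it converges to $s$ in probability, uniformly on compact sets. Insert the tight sequence $s=\sqrt J(G_J-1)$ and use $M(G_J)=J$. This gives $G_J-1=1-M(1)/J+o_\PP(J^{-1/2})$. Since $M(1)=N(x,q(x))$, it follows from \eqref{R1} that
\begin{equation}\label{bah}
t_J(x)^\alpha-q(x)^\alpha=c_y\Big(1-\frac{N(x,q(x))}J\Big)+o_{L^1}(J^{-1/2})\quad\text{uniformly in }x\in K_y.
\end{equation}
Here convergence in probability implies convergence in $L^1$, because the left-hand side and the main term are both $O_{L^2}(J^{-1/2})$.

{\em Step 2.} Let $I(x,z):=\one\{t(x,z)\le q(x)\}$, fix $\eta>0$, and condition on $X_i=x$. If $x\in K_y$ and $|t(x,y)-q(x)|>\eta$, then $R_i=I(x,y)(t_J(x)^\alpha-q(x)^\alpha)$ outside the event $|t_J(x)-q(x)|>\eta$. The probability of this event tends to zero uniformly in $x$. By \eqref{one} and \eqref{bah}, the difference
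\[
R_i-c_yI(x,y)\big(1-N(x,q(x))/J\big)
\]
is thus $o_{L^1}(J^{-1/2})$, uniformly over such $x$. For the other $x\in K_y$ it is $O_{L^1}(J^{-1/2})$, and for $x\notin K_y$ it is $O_{L^1}(e^{-cJt(x,y)})$. Integrate over $x$ and let first $n\to\infty$ and then $\eta\downarrow0$, using \eqref{R2}. As $(n-2)\tau=J-2\tau$, we obtain
\[
-\frac1J\sum_iw(X_i)R_i=\frac{c_y}{J^2}\sum_{i\ne j}e(X_i,X_j)+o_{L^1}(J^{-1/2}),
\]
where $e(x,z):=w(x)I(x,y)(I(x,z)-\tau)$ and $i,j\le n-1$. The kernel $e$ has mean zero in $z$ and second moment at most $C\tau^2$. So the double sum differs from $(n-2)\sum_j\int e(x,X_j)P(\dd x)$ by a completely degenerate $U$-statistic, whose $L^2$ norm is at most $Cn\tau=CJ$. Inserting this into \eqref{dec} gives
\begin{equation}\label{lintau}
D_yS(\X_{n-1})-\psi_\tau(y)=\frac1J\sum_{j=1}^{n-1}\ell_\tau^c(y,X_j)+o_{L^1}(J^{-1/2}),
\end{equation}
where
\begin{equation}\label{elltau}
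\ell_\tau(y,z):=\frac{c_y}\tau\int w(x)I(x,y)I(x,z)\,P(\dd x)-w(y)H(y,z)-w(z)H(z,y).
\end{equation}

{\em Step 3.} Both $\ell_\tau(y,z)$ and $\ell(y,z)$ are bounded by $C$ and vanish unless $t(y,z)\le C$. On this shrinking neighborhood of $y$, the density tends uniformly to $f(y)$ and $q$ tends uniformly to $1/f(y)$. Moreover, the average of $|w-w(y)|$ there tends to zero, and a chart changes distances and volumes by factors $1+o(1)$. The first term of \eqref{elltau} is therefore $\alpha\lambda(y)\gamma_m(f(y)t(y,z))+o(1)$, uniformly in $z$. Each of the other two terms equals $-\lambda(y)(1-(f(y)t(y,z))^\alpha)_+$, up to an error whose square has $P$-integral $o(\tau)$. Thus $\int(\ell_\tau-\ell)^2(y,z)P(\dd z)=o(\tau)$. Replacing $\ell_\tau$ by $\ell$ in \eqref{lintau} causes a centered error of variance $J^{-2}n\,o(\tau)=o(1/J)$. \qed

\noindent{\em Proof of Theorem \ref{LLN}.} At each Lebesgue point $x\notin\partial K$ of $f$ we have $F_x(t)\to f(x)t$, and so $Q_x(u)\to u/f(x)$. By \eqref{zeta}, Lemma \ref{geom}(i) and dominated convergence,
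\[
\frac{\E S}n=\int w(x)\int_0^1Q_x(u)^\alpha\,\dd u\,P(\dd x)+O(1/J)\to\frac1{1+\alpha}\int\lambda\,\dd P.
\]
By Lemma \ref{diff}, the martingale differences of $S$ with respect to $X_1,\ldots,X_n$ are bounded in $L^4$. Burkholder's inequality gives
\begin{equation}\label{fourth}
\E(S-\E S)^4\le Cn^2.
\end{equation}
This proves convergence in $L^2$ and, by the Borel--Cantelli lemma, almost surely. \qed

\noindent{\em Proof of Theorem \ref{CLT}(a).} Write the Hoeffding decomposition as
\[
S-\E S=\sum_{k=1}^n\ \sum_{i_1<\cdots<i_k}h_k(X_{i_1},\ldots,X_{i_k}),\qquad\Var S=\sum_{k=1}^n\binom nk\|h_k\|^2,
\]
where $\|\cdot\|$ is the norm of $L^2(P^k)$. Put
\[
g_1(y):=\E D_yS(\X_{n-1}),\qquad g_2(y,z):=\E D^2_{y,z}S(\X_{n-2}).
\]
Then $h_1=g_1-\int g_1\,\dd P$ and $h_2=\bar g_2$. Both $|g_2|$ and $|\ell|/J$ are at most $CJ^{-1}e^{-ct(y,z)}$, so \eqref{expint} gives
\begin{equation}\label{center}
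\|h_2-g_2\|\le C/n,\qquad\|\bar\ell-\ell\|\le C\tau.
\end{equation}
Since $g_1(y)=\psi_\tau(y)+\E\rho(y)$, Lemma \ref{lin} yields
\begin{equation}\label{h1}
\|h_1\|=\sqrt{\Var\psi_\tau(X_1)}+o(J^{-1/2}).
\end{equation}
Now project the identity
\[
S=S(\X_{n-1})+\psi_\tau(X_n)+\frac1J\sum_{j<n}\ell^c(X_n,X_j)+\rho(X_n)
\]
onto the Hoeffding components whose index set contains $n$ and at least one other index. The first two terms on the right are annihilated. By orthogonality,
\begin{equation}\label{proj}
(n-1)\|h_2-\bar\ell/J\|^2+\sum_{k\ge3}\binom{n-1}{k-1}\|h_k\|^2\le\E\rho(X_n)^2=o(1/J).
\end{equation}
As $\binom nk\le n\binom{n-1}{k-1}$, the components of order $k\ge3$ contribute $o(n/J)$ to the variance. By dominated convergence,
\[
\tau^{-1}\|\ell\|^2=\int\lambda(y)^2\int_0^\infty\kappa(f(y)t)^2\,\dd F_y(t)\,P(\dd y)\to2\sigma_{m,\alpha}^2\int_K\lambda^2f\,\dd x.
\]
Together with \eqref{center} and \eqref{proj}, this shows that
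\begin{equation}\label{varh}
\Var S=n\|h_1\|^2+\frac nJ\Big(\sigma_{m,\alpha}^2\int_K\lambda^2f\,\dd x+o(1)\Big).
\end{equation}
By \eqref{h1}, $\|h_1\|^2=\Var\psi_\tau(X_1)+o(\Var\psi_\tau(X_1)+1/J)$, and \eqref{var} follows. Note that \eqref{center}--\eqref{varh} also hold for the varying densities and weights of Lemma \ref{lin}.

Finally, at regular points $y$ the approximations in Step 3 above give
\[
\psi_\tau(y)\to\lambda(y)\Big(\int_0^1u^\alpha\,\dd u-\int_0^1(1-u^\alpha)\,\dd u\Big)=\frac{1-\alpha}{1+\alpha}\lambda(y).
\]
Since $|\psi_\tau|\le C$, the variances converge too. \qed

\noindent{\em Proof of Theorem \ref{CLT}(b).} Put $s^2:=\Var S$, and let $d_{n,J}$ be the left-hand side of \eqref{BE}. Steps 1 and 2 show that, whenever $1\le J\le\tau_0n$ and $s>0$,
\begin{equation}\label{BE0}
d_{n,J}\le Cs^{-2}\sqrt{s^2+n/J}.
\end{equation}
Step 3 shows that $Js^2/n$ is bounded away from zero when $J/n$ is small. Together these prove \eqref{BE}.

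{\em Step 1.} We use the resampling form of Stein's method from \cite{Ch} and \cite{LP}, with the monotonicity argument of \cite{SZ}. Bounds of the form \eqref{stein} below are known; we include the short derivation.

Let $X_i'$ be independent copies of the $X_i$. Put $W:=(S-\E S)/s$, and let $S^i$ and $W^i$ arise on replacing $X_i$ by $X_i'$. Set
\[
\Delta_i:=S-S^i,\quad A_i:=\E[\Delta_i\mid X_1,\ldots,X_i,X_i'],\quad V_1:=\sum_iA_i\Delta_i,\quad V_2:=\sum_i|A_i|\Delta_i.
\]
The variables $\E[A_i\mid X_1,\ldots,X_n]$ are the martingale differences of $S$. Exchanging $X_i$ and $X_i'$ changes the signs of $A_i$ and $\Delta_i$. Hence, for Lipschitz $\varphi$,
\[
\E W\varphi(W)=\frac1{2s}\sum_i\E A_i\big(\varphi(W)-\varphi(W^i)\big)=\frac1{2s}\sum_i\E A_i\int_{-\Delta_i/s}^0\varphi'(W+v)\,\dd v.
\]
In particular $\E V_1=2s^2$, and the same exchange gives $\E V_2=0$.

Let $\varphi$ be the bounded solution of $\varphi'(x)=x\varphi(x)+\one\{x\le z\}-\Phi(z)$. By \cite[Lemma 2.3]{CGS}, $|\varphi'|\le1$, and $x\varphi(x)$ is increasing and bounded by $1$ in absolute value. So $\varphi'$ is the difference of two nondecreasing functions $\chi$ with $|\chi|\le1$. For each of them,
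\begin{align*}
\sum_i\E\Big|A_i\int_{-\Delta_i/s}^0\big(\chi(W+v)-\chi(W)\big)\dd v\Big|
&\le\frac1s\sum_i\E|A_i|\Delta_i\big(\chi(W)-\chi(W^i)\big)\\
&=\frac2s\,\E V_2\chi(W).
\end{align*}
Since $\PP(W\le z)-\Phi(z)=\E[\varphi'(W)-W\varphi(W)]$, it follows that
\begin{equation}\label{stein}
d_{n,J}\le\E\Big|1-\frac{V_1}{2s^2}\Big|+\frac{2\E|V_2|}{s^2}\le\frac{\sqrt{\Var V_1}+4\sqrt{\Var V_2}}{2s^2}.
\end{equation}

{\em Step 2.} Let $V$ be $V_1$ or $V_2$, viewed as a function of the independent pairs $\xi_i:=(X_i,X_i')$. The Efron--Stein inequality states that $\Var V\le\frac12\sum_j\E(V-V^{(j)})^2$, where $V^{(j)}$ is computed with an independent copy $\tilde\xi_j=(\tilde X_j,\tilde X_j')$ in place of $\xi_j$. Fix $j$, and mark by a tilde the result of this replacement. Write $V-V^{(j)}=\sum_iY_i$, where $Y_i$ is the change in the $i$th summand. Put
\[
b_i:=|h_1(X_i)|+|h_1(X_i')|+J^{-1/2}\le C.
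\]
By Lemma \ref{diff}, $|\psi_\tau(X_i)-\psi_\tau(X_i')|\le Cb_i$. The same lemma then bounds the $L^8$ norms of $\Delta_i$ and $A_i$, given $\xi_i$, by $Cb_i$. Thus $\E Y_j^2\le C\E b_1^4\le C\E b_1^2$.

Now let $i\ne j$ and $\mathcal Y:=\X_n\setminus\{X_i,X_j\}$. Then
\[
\Delta_i=D_{X_i}S(\mathcal Y)-D_{X_i'}S(\mathcal Y)+D^2_{X_i,X_j}S(\mathcal Y)-D^2_{X_i',X_j}S(\mathcal Y).
\]
Condition on $(\xi_i,X_j,\tilde X_j)$. By Lemma \ref{diff}, the conditional $L^8$ norms of $\Delta_i$ and $\tilde\Delta_i$ are at most $Cb_i$. That of $\Delta_i-\tilde\Delta_i$ is at most $C\omega_i/J$, where
\[
\omega_i:=\sum_{y\in\{X_i,X_i'\}}\ \sum_{z\in\{X_j,\tilde X_j\}}e^{-ct(y,z)}.
\]
The same bounds hold for $A_i$, $\tilde A_i$ and $A_i-\tilde A_i$. For $j<i$ this follows from Jensen's inequality, and for $j>i$ the variable $A_i$ does not depend on $X_j$. Since
\[
|Y_i|\le|A_i-\tilde A_i||\Delta_i|+|\tilde A_i||\Delta_i-\tilde\Delta_i|,
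\]
the conditional $L^4$ norm of $Y_i$ is at most $Cb_i\omega_i/J$. Apply Lemma \ref{sum} with $p=2$, conditionally on $(X_j,\tilde X_j)$. Then integrate over $(X_j,\tilde X_j)$ first, using \eqref{expint}. This gives
\[
\E\Big(\sum_{i\ne j}Y_i\Big)^2\le\frac CJ\sum_{i\ne j}\E[b_i^2\omega_i]\le\frac{Cn\tau}J\,\E b_1^2=C\,\E b_1^2.
\]
As $n\|h_1\|^2\le s^2$, we conclude that $\Var V\le Cn\E b_1^2\le C(s^2+n/J)$. With \eqref{stein}, this proves \eqref{BE0}.

{\em Step 3.} Suppose that $J/n\to0$ and $Js^2/n\to0$ along a sequence of pairs $(n,J)$. By part (a), no subsequence has $J\to\infty$, so we may assume that $J$ is constant. We have $s^2\ge\binom n2\|h_2\|^2$, and \eqref{center} holds for fixed $J$ too. A contradiction therefore follows once we show that $\liminf n\|g_2\|^2>0$.

Fix a regular $y$ with $w(y)>0$; such points have positive measure. Put $\nu:=Jf(y)$, and consider $z$ with $L\le t(y,z)\le L+1$, where $L$ is large. The brackets in \eqref{D2} can be written as
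\begin{align*}
(t_J(x)^\alpha-t^\alpha)_+&=\int_t^\infty\one\{N(x,u)<J\}\,\dd(u^\alpha),\\
\big(t_J(x)^\alpha-\max\{t_{J-1}(x),t\}^\alpha\big)_+&=\int_t^\infty\one\{N(x,u)=J-1\}\,\dd(u^\alpha).
\end{align*}
Uniformly over $x$ with $t(x,y)$ bounded, $N(x,u)$ converges in law to a Poisson variable $\Pi_u$ with mean $\nu u$. The tail bound in \eqref{one} lets us pass to the limit under the integrals. So the two negative terms contribute to $g_2(y,z)$ an amount whose absolute value is asymptotically at most
\[
C\int_L^\infty\PP(\Pi_u<J)\,\dd(u^\alpha).
\]
The summands of the third term are nonnegative, because $w=f_0^\alpha\ge0$. Since $2^{-m}\le1/2$, the set of $x$ with $\max\{t(x,y),t(x,z)\}\le0.6L$ contains a ball of probability at least $c\tau$ around the midpoint of $y$ and $z$ in a chart. The average of $w$ over this ball tends to $w(y)$. Thus the third term contributes asymptotically at least
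\[
c\,w(y)\int_{0.6L}^\infty\PP(\Pi_u=J-1)\,\dd(u^\alpha).
\]
For $L$ large enough, depending on $y$ and $J$, the first of these two bounds is below $e^{-0.9\nu L}$ and the second is above $e^{-0.7\nu L}$. Hence $g_2(y,\cdot)$ is eventually bounded away from zero on a set of probability at least $c/n$. Fatou's lemma gives $\liminf n\|g_2\|^2>0$. \qed

\section{Null distributions and local power}\label{sectest}

In this section $f_0\in\p_c(\M)$ has support $K$ and law $P_0$, and $\E_0$ denotes expectation under $H_0$. We consider
\[
Z_{n,J}:=\frac{T_{n,J}^{(\alpha)}-\E_0T_{n,J}^{(\alpha)}}{\sqrt n\,J^{\alpha+1/2}}=\sqrt{\frac Jn}\,(S-\E_0S).
\]
The centering is computable from $f_0$. If $U_{(k)}$ is Beta$(k,n-k)$, then
\[
\E_0T_{n,J}^{(\alpha)}=nJ^\alpha\sum_{k=1}^J\int_Kf_0(x)^{1+\alpha}\,\E\big[Q_x(U_{(k)}/\tau)^\alpha\big]\,\dd x.
\]
For the uniform law on $\mathcal S^2$ we have $f_0Q_x(u)=u$, and this becomes
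\[
\frac{n^{1+\alpha}\,\Gamma(n)\,\Gamma(J+1+\alpha)}{(1+\alpha)\,\Gamma(n+\alpha)\,\Gamma(J)}.
\]

\subsection{Spheres and other homogeneous spaces}

Call $K$ {\em homogeneous} if the isometries of $\R^d$ that map $K$ onto itself act transitively on $K$. Examples are spheres, products of spheres and Stiefel manifolds.

\begin{theo}\label{hom}
Let $K$ be homogeneous and $f_0$ uniform on $K$. Let $\delta$ be continuous on $K$ with $\int\delta\,\dd P_0=0$. If $J\to\infty$ and $J/n\to0$, then under the densities $f_0(1+(nJ)^{-1/4}\delta)$,
\[
Z_{n,J}\tod{\rm N}\Big(\frac{\alpha(\alpha-1)}{2(\alpha+1)}\int\delta^2\,\dd P_0,\ \sigma_{m,\alpha}^2\Big).
\]
In particular, $Z_{n,J}\tod{\rm N}(0,\sigma_{m,\alpha}^2)$ under $H_0$.
\end{theo}

\noindent{\em Remark.} Reject for small values if $\alpha<1$ and for large values if $\alpha>1$. The test then has nontrivial power in each fixed direction $\delta\ne0$ at distance $(nJ)^{-1/4}$. Letting $J$ grow moves this distance from $n^{-1/4}$ towards $n^{-1/2}$.

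\medskip
The next result shows that the condition $J=o(n)$ cannot be replaced by $J\le\eps n$, for any $\eps>0$.

\begin{theo}\label{sharp}
Let $f=f_0$ be uniform on the sphere $\mathcal S^m$. There is $\tau_0>0$ such that, if $J/n\to\tau_*\in(0,\tau_0)$, then
\[
\frac{T_{n,J}^{(\alpha)}-\E T_{n,J}^{(\alpha)}}{\sqrt{\Var T_{n,J}^{(\alpha)}}}\tod\sum_j\nu_j(N_j^2-1),
\]
where the $N_j$ are independent standard normal variables and $2\sum_j\nu_j^2=1$. This limit is not normal.
\end{theo}

\noindent{\em Proof of Theorem \ref{hom}.} Put $\eps_n:=(nJ)^{-1/4}$, and let a subscript $\eps$ refer to the sampling density $f_0(1+\eps\delta)$. Differentiating the product density and using $\int\delta\,\dd P_0=0$, we find
\[
\frac{\dd}{\dd\eps}\E_\eps S=n\int g_{1,\eps}\,\delta\,\dd P_0,\qquad
\frac{\dd}{\dd\eps}g_{1,\eps}(y)=(n-1)\int g_{2,\eps}(y,z)\delta(z)\,P_0(\dd z).
\]
By homogeneity, $g_{1,0}$ is constant. The derivative of $g_{1,\eps}$ is bounded, by Lemma \ref{diff} and \eqref{expint}. Hence $\|h_{1,\eps_n}\|=O(\eps_n)=o(J^{-1/2})$. Now \eqref{varh} gives $\Var_{\eps_n}S\sim\sigma_{m,\alpha}^2n/J$. The constant in \eqref{BE0} depends only on $K,a,\alpha$, so
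\[
\sqrt{J/n}\,(S-\E_{\eps_n}S)\tod{\rm N}(0,\sigma_{m,\alpha}^2).
\]

It remains to compute the shift. The derivative of $\E_\eps S$ vanishes at $0$. By Taylor's formula, for some $\eps_n'\in[0,\eps_n]$,
\[
\sqrt{\frac Jn}\,(\E_{\eps_n}S-\E_0S)=\frac{n-1}2\iint g_{2,\eps_n'}(y,z)\,\delta(y)\delta(z)\,P_0(\dd y)P_0(\dd z).
\]
By \eqref{center} and \eqref{proj}, the function $g_{2,\eps_n'}-\ell/J$ has $L^2$ norm $o((nJ)^{-1/2})$. By the Cauchy--Schwarz inequality, its $L^1$ norm over $\{t(y,z)\le L\}$ is $o(1/n)$ for each $L$. Over the complement, its $L^1$ norm is at most $Ce^{-cL}/n$ by Lemma \ref{diff}. We may therefore replace $g_{2,\eps_n'}$ by $\ell/J$. As $\delta$ is continuous and $\lambda=1$, the shift converges to $\frac12\int_0^\infty\kappa(t)\,\dd t\int\delta^2\,\dd P_0$. Fubini's theorem gives $\int_0^\infty\gamma_m(t)\,\dd t=1$, so that
\[
\int_0^\infty\kappa(t)\,\dd t=\alpha-\frac{2\alpha}{\alpha+1}=\frac{\alpha(\alpha-1)}{\alpha+1}.
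\]
This yields the stated mean. \qed

\noindent{\em Proof of Theorem \ref{sharp}.} Take $\tau_0<1/8$ as in Section \ref{secmain}. Here $Q_x(u)=\tau^{-1}Q(\tau u)$ for all $x$, where $Q$ is the quantile function of $v_m|X_1-X_2|^m$. It has a continuous positive derivative on $(0,1)$. So \eqref{R1} and \eqref{R2} hold for every $y$, now with
\[
c_y:=\alpha\big(Q(\tau_*)/\tau_*\big)^{\alpha-1}Q'(\tau_*)>0.
\]
Steps 1 and 2 in the proof of Lemma \ref{lin} give \eqref{lintau}. The kernels \eqref{elltau} converge uniformly to a continuous, symmetric, rotation invariant kernel $\ell_*$. The conclusion of Lemma \ref{lin}, and hence \eqref{proj}, thus holds with $\ell_*$ in place of $\ell$. Since $h_1=0$ and $n/J$ is bounded,
\[
S-\E S=\frac1J\sum_{i<j}\bar\ell_*(X_i,X_j)+o_{L^2}(1).
\]
By invariance, $\bar\ell_*$ differs from $\ell_*$ by a constant. By \eqref{elltau}, $\ell_*(y,z)$ is positive when $z$ lies just outside the cap of probability $\tau_*$ around $y$, and it is zero near $z=-y$. Therefore $\bar\ell_*\ne0$.

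The limit theorem for degenerate $U$-statistics \cite[Section 5.5.2]{Se} states that
\[
\frac1n\sum_{i\ne j}\bar\ell_*(X_i,X_j)\tod\sum_j\mu_j(N_j^2-1),
\]
where the $\mu_j$ are the eigenvalues of $\bar\ell_*$ on $L^2(P)$. The variances converge to $2\|\bar\ell_*\|^2=2\sum_j\mu_j^2>0$. This gives the stated limit. It is not normal, because its fourth cumulant $48\sum_j\nu_j^4$ is positive. \qed

\subsection{Smooth densities and estimated parameters}

For $0<\beta\le1$, let $C^\beta$ denote the $\beta$-H\"older functions on $K$. For $1<\beta\le2$, let it denote the $C^1$ functions whose derivative is $(\beta-1)$-H\"older. Part (b) below addresses the second problem posed in \cite{EHY}, that of composite hypotheses.

\begin{theo}\label{smooth}
Let $K$ be a compact $C^2$ manifold without boundary, let $0<\beta\le2$, and let $J\to\infty$ with $J=o(n^{2\beta/(2\beta+m)})$.

\smallskip\noindent{\rm (a)} If $f_0\in C^\beta$ is positive on $K$, then $Z_{n,J}\tod{\rm N}(0,\sigma_{m,\alpha}^2)$ under $H_0$.

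\smallskip\noindent{\rm (b)} Let $f_\vartheta$ be densities on $K$, indexed by a neighborhood of $\vartheta_0\in\R^l$. Assume that they are uniformly bounded away from zero and uniformly bounded in $C^\beta$, and that they are twice continuously differentiable in $\vartheta$ with uniformly bounded derivatives. Let $f=f_{\vartheta_0}$, and let $\widehat\vartheta_n=\vartheta_0+O_\PP(n^{-1/2})$. Then the limit in {\rm (a)} holds when $f_0$ is replaced by $f_{\widehat\vartheta_n}$ in both the statistic and its centering.
\end{theo}

\noindent{\em Proof.} Put $r:=\tau^{1/m}$. The condition on $J$ says that $r^\beta=o(J^{-1/2})$.

(a) Near $y\in K$, write $K$ as a graph over its tangent space at $y$, and let $v$ be the tangent coordinate of $x$. Uniformly in $y$,
\begin{gather*}
|x-y|=|v|(1+O(|v|^2)),\qquad\dd x=(1+O(|v|^2))\,\dd v,\\
f_0(x)=f_0(y)\big(1+\langle e_y,v\rangle+O(|v|^\beta)\big).
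\end{gather*}
Here $e_y$ is bounded, and $e_y=0$ if $\beta\le1$. The linear term integrates to zero over centered balls. It follows that
\begin{equation}\label{Qsmooth}
f_0(x)Q_x(u)=u\big(1+O((\tau u)^{\beta/m})\big),\qquad x\in K,\ 0<u\le1/\tau,
\end{equation}
where Lemma \ref{geom}(i) covers the case that $\tau u$ is not small. The first term of $\psi_\tau(y)$ is thus $1/(1+\alpha)+O(r^\beta)$. With $\Lambda(\eps,u):=(1+\eps)(1-(1+\eps)^\alpha u^\alpha)_+$, the subtracted term is
\[
\frac{f_0(y)}\tau\int_{|v|\le Cr}\Lambda\big(\langle e_y,v\rangle,\,f_0(y)v_m|v|^m/\tau\big)\,\dd v+O(r^\beta).
\]
For small $\eps$,
\[
|\Lambda(\eps,u)+\Lambda(-\eps,u)-2\Lambda(0,u)|\le C\eps^2+C|\eps|\,\one\{|u-1|\le C|\eps|\}.
\]
Pairing $v$ with $-v$, we see that the subtracted term equals $\alpha/(1+\alpha)+O(r^\beta)$. Hence $\Var\psi_\tau(X_1)=O(r^{2\beta})=o(1/J)$, and Theorem \ref{CLT} gives the claim.

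(b) Let $S(\vartheta)$ be the statistic with weight $f_\vartheta^\alpha$, and put $\mu(\vartheta):=\E_\vartheta S(\vartheta)$. By (a), it suffices to show that $S(\widehat\vartheta_n)-S(\vartheta_0)$ and $\mu(\widehat\vartheta_n)-\mu(\vartheta_0)$ are $o_\PP(\sqrt{n/J})$. Gradients below are taken in $\vartheta$.

By \eqref{Qsmooth}, $f_\vartheta(x)^\alpha\E_\vartheta\zeta(x)=J^{-1}\sum_{k\le J}\E G_k^\alpha+O(r^\beta)$, uniformly in $x$ and $\vartheta$. Since $\int\nabla f_\vartheta\,\dd x=0$,
\[
\E_\vartheta\nabla S(\vartheta)=n\alpha\int_K\nabla f_\vartheta(x)\,f_\vartheta(x)^\alpha\,\E_\vartheta\zeta(x)\,\dd x=O(nr^\beta).
\]
Each component of $\nabla S(\vartheta_0)$ has the form $S$ with a bounded weight, so its variance is $O(n)$ by \eqref{fourth}. The second derivatives of $S(\vartheta)$ are bounded by a constant times $\sum_i\zeta(X_i)=O_\PP(n)$. Taylor's formula gives
\[
S(\widehat\vartheta_n)-S(\vartheta_0)=O_\PP(\sqrt n\,r^\beta+1)=o_\PP(\sqrt{n/J}).
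\]
Finally, $\nabla\mu(\vartheta)=\E_\vartheta\nabla S(\vartheta)+n\int h_{1,\vartheta}\nabla f_\vartheta\,\dd x$, where $h_{1,\vartheta}$ is the first Hoeffding component of $S(\vartheta)$ under $f_\vartheta$. The estimate of $\psi_\tau$ in (a) is uniform in $\vartheta$. So \eqref{h1} gives $\|h_{1,\vartheta_n}\|=o(J^{-1/2})$ along every sequence $\vartheta_n\to\vartheta_0$. Hence $\nabla\mu=o(nJ^{-1/2})$ uniformly on $|\vartheta-\vartheta_0|\le Ln^{-1/2}$, for each $L$. The mean value theorem completes the proof. \qed

\section{Conclusions and open problems}\label{secconc}

The central limit theorem of \cite{EHY} extends from fixed $J$ to all $J=o(n)$ in the same sampling model, with a rate of convergence. On the sphere it fails when $J$ is a small fixed fraction of $n$. In the cases treated in Theorems \ref{hom} and \ref{smooth}, the limiting null variance is the constant \eqref{sigma}, which depends only on $m$ and $\alpha$.

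Several questions remain. We have not proved that the order $\sqrt{J/n}$ in \eqref{BE} is optimal under $H_0$. The proofs use the lower bound on $f$, and so they do not cover densities that decay to zero or have unbounded support. Theorem \ref{smooth} treats estimated parameters only in a range of $J$ where the first term of \eqref{var} is negligible. Finally, a data-driven choice of $J$ would call for a limit theorem for $T_{n,J}^{(\alpha)}$ as a process in $J$.

\end{document}
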